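# Freezing Transition and the Cost of Computing the Maximum of a Random Characteristic Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values of the characteristic polynomial of an $N\times N$ random unitary (CUE) matrix are needed to compute its free energy at inverse temperature $\beta$, with an error that tends to zero. The case $\beta=\infty$ corresponds to the maximum modulus. The values are exact and are taken at adaptively chosen rational angles; the matrix is not seen. For $0<\beta<1$, any number of values much larger than $\log N$ suffices. For $1<\beta\le\infty$, we prove that $Q$ values suffice with probability tending to one if and only if $\log Q/\sqrt{\log N}\to\infty$. For the maximum, at accuracy $1/\log N$, the best probability of success with $e^{s\sqrt{\log N}}$ values tends to $\sum_{j\in\mathbb Z}(1-2j^2s^2)e^{-j^2s^2}$.

The characteristic polynomial
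$$p(\theta)=\det(1-Ue^{-i\theta})=\prod_{j=1}^N\bigl(1-e^{i(\phi_j-\theta)}\bigr)\tag{1}$$
of a Haar-distributed unitary matrix is the standard model for $\zeta(1/2+it)$ on an interval of length $2\pi$, with $N\approx\log t$. Fyodorov, Hiary and Keating [1] treated $V=-2\log|p|$ as an energy landscape, with partition function and free energy
$$\mathcal Z(\beta)=\frac N{2\pi}\int_0^{2\pi}e^{-\beta V}d\theta,\qquad \mathcal F(\beta)=-\frac1\beta\log\mathcal Z(\beta),\qquad \mathcal F(\infty)=\min V.\tag{2}$$
They predicted that the system freezes at $\beta=1$, and that $\min V+2\log N-\frac32\log\log N$ has an explicit limit law.

For the CUE, the leading order and freezing were proved in [2], the second order in [3], tightness in [4] and convergence in law in [5]. The limit was recently identified, up to a shift, in [6]. For the zeta function, tightness is known [7].

Our subject is the computational side of [1]. The predictions were tested there by computing maxima and free energies, and the authors observed that this is feasible because only about $N$ local maxima have to be compared. We determine how far this count can be reduced in the random matrix model. The answer changes abruptly at the freezing point.

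The closest earlier work concerns landscapes on trees. Addario-Berry and Maillard [8] obtained lower bounds by showing that a search cannot find a vertex whose ancestral path is too steep, and we borrow this principle. For branching random walk of depth $n$, Ho and Maillard [9] showed that the Gibbs measure can be approximately sampled in linear time above the freezing temperature. Below it they proved a lower bound $e^{z\sqrt n}$, with probability close to one when $z$ is small. The scale $\sqrt n$ appears because the path to a low-energy leaf resembles a Brownian excursion [10]. Approximate optimization on trees is studied in [11].

Those arguments use the independence of unexplored subtrees. Nothing like it is available for (1): the field is not Gaussian, and each exact value constrains all the eigenvalues. We also ask only for the number $\mathcal F(\beta)$, so we must exclude algorithms that infer it without finding a point of low energy. We know of no earlier lower bound for this problem.

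An *algorithm with $Q$ evaluations* chooses rational multiples $\theta_1,\dots,\theta_Q$ of $2\pi$ in turn, is told each complex number $p(\theta_i)$ exactly, and outputs a real number $\hat F$. Its decisions may be any measurable functions of the earlier answers and of independent randomness. Let $\mathbf e$ be the standard Brownian excursion on $[0,1]$, and put [12]
$$\Theta(s)=\mathbb P\bigl(\sqrt2\max\mathbf e\le s\bigr)=\sum_{j\in\mathbb Z}(1-2j^2s^2)e^{-j^2s^2}.\tag{3}$$
This function is continuous, is less than $1$ for every $s>0$, and tends to $0$ as $s\to0$.

**Theorem.** *Fix $\beta$ and $s>0$, and let $N\to\infty$.*

*(i) If $0<\beta<1$ and $Q/\log N\to\infty$, some algorithm has $\hat F-\mathcal F(\beta)\to0$ in probability.*

*(ii) If $1<\beta\le\infty$, $Q=\lfloor e^{s\sqrt{\log N}}\rfloor$ and $\epsilon_N\to0$, every algorithm has*
$$\limsup\ \mathbb P\bigl(|\hat F-\mathcal F(\beta)|\le\epsilon_N\bigr)\le\Theta(s).$$

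*(iii) For $\beta=\infty$ and $\epsilon_N=1/\log N$, some algorithm attains the bound in (ii) as a limit. If $1<\beta\le\infty$ and $\log Q/\sqrt{\log N}\to\infty$, some algorithm has $\hat F-\mathcal F(\beta)\to0$ in probability.*

Part (i) follows quickly from known results, and the main work is in (ii). We construct a motion of the eigenvalues that lowers a valley of $V$ while keeping every answer exactly fixed. Such motions show that the energy of a low point, viewed across scales, is a Brownian excursion. They also show that an algorithm cannot come near that point if the height of its excursion exceeds roughly $\log Q$.

We begin with notation and known facts. Put $n=\log N$ and $\lambda=\lfloor\log n\rfloor$. Write $|t|$ for distance on the circle and $I(x,\rho)$ for the arc $|\theta-x|\le\rho$. The abbreviation w.h.p. means with probability tending to one. Constants in $O(\cdot)$ and $\ll$ may depend on fixed parameters. The eigenangles have density $\varrho\propto\prod_{i<j}|e^{i\phi_i}-e^{i\phi_j}|^2$, and
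$$\mathbb E|p(\theta)|^{2b}\ll N^{b^2}\quad(-\tfrac14\le b\le2),\qquad \mathbb E|p(\theta)p(\theta')|^2\ll\frac{N^2}{|\theta-\theta'|^2}.\tag{4}$$
The first bound is from [13] and is uniform in $b$. The second holds because $(2\pi)^{-2}|e^{i\theta}-e^{i\theta'}|^2\,\mathbb E|p(\theta)p(\theta')|^2$ is the two-point correlation function in dimension $N+2$, which is at most $((N+2)/2\pi)^2$.

Let $\nu=\sum_j\delta_{\phi_j}-\frac N{2\pi}d\theta$, and let $D$ be the supremum of $|\nu(I)|$ over arcs. Integration by parts gives
$$\Bigl|\int\psi\,d\nu\Bigr|\le D\|\psi'\|_1.\tag{5}$$
The number of eigenangles in an arc is a sum of independent Bernoulli variables with total variance $O(n)$ [14]. A union bound over arcs with endpoints in $2\pi\mathbb Z/N$ therefore shows that $\mathcal D=\{D\le n^2\}$ holds w.h.p. By [3], $\log\|p\|_\infty=n-(\frac34+o(1))\log n$ in probability, so $\mathcal E=\mathcal D\cap\{\|p\|_\infty\ge N/n\}$ also holds w.h.p.

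Until the proof of (i) we assume $\beta>1$. Let $\mu$ be the probability measure proportional to $e^{-\beta V}d\theta$. For $\beta=\infty$ it is the unit mass at the first maximizer of $|p|$ in $[0,2\pi)$. Bernstein's inequality $\|p'\|_\infty\le N\|p\|_\infty$ shows that $|p|\ge\frac12\|p\|_\infty$ within $1/(2N)$ of a maximizer. Hence $\mathcal Z(\beta)\gg\|p\|_\infty^{2\beta}$ for finite $\beta$, and in all cases
$$\mu(I(x,\rho))\ll N\|p\|_\infty^{-2b}\int_{I(x,2\rho)}|p|^{2b}\qquad\bigl(\rho\ge1/N,\ 1\le b\le\min(\beta,2)\bigr).\tag{6}$$

Next we separate the scales. We have $V(\theta)=\sum_jG(\theta-\phi_j)$, where $G(t)=-2\log|2\sin(t/2)|$ has mean zero. Fix an integer $m\ge1$ and a smooth, real, even function $\kappa$ supported in $(-1,1)$, with $\int\kappa=1$ and $\int t^j\kappa=0$ for $1\le j\le m$. For integers $0\le k\le k_*=\lfloor n-20\log n\rfloor$ put
$$\kappa_k(t)=e^k\kappa(e^kt),\qquad G_k=G*\kappa_k,\qquad V_k=V*\kappa_k,\qquad R_k=V_k+2k.$$
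Direct estimation of the convolutions gives
$$\begin{gathered}G_k(t)=2\min\bigl(k,\log\tfrac1{|t|}\bigr)+O(1),\qquad\int\kappa_{k'}G_k=2\min(k,k')+O(1),\\ G_k^{(j)}(t)\ll(|t|+e^{-k})^{-j}\ \ (j=1,2),\qquad G_k(t)=G(t)+O\bigl(e^{-k}/|t|\bigr)\ \ (|t|\ge2e^{-k}).\end{gathered}\tag{7}$$
By (5) it follows that, on $\mathcal D$,
$$\|R_k'\|_\infty\ll n^2e^k.\tag{8}$$

We now move the eigenvalues, using the change of variables introduced by Johansson [15]. For a vector field $\mathbf v$ on configurations, let $\operatorname{Div}\mathbf v=\varrho^{-1}\sum_j\partial_j(\varrho\,\mathbf v_j)$. Put $M=e^{k_*}$. For a smooth real function $v$ on the circle, with conjugate function $\tilde v$, put
$$f_v=-\frac N{2\pi}G*v'=N\tilde v,\qquad[v]=M\|v'\|_1+M^{-1}\|v'''\|_1.$$

**Lemma 1.** *If $\theta$ and all the $\phi_j$ move with the velocity field $v$, then $V(\theta)$ changes at the rate $f_v(\theta)+O(D[v])$. Moreover*
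$$\operatorname{Div}\,(v(\phi_j))_j=-\sum_jf_v(\phi_j)+O(D^2[v]).$$

*Proof.* Let $S(\theta,\theta')=\frac12(v(\theta)-v(\theta'))\cot\frac{\theta-\theta'}2$, which is smooth on the torus. The rate equals $-2\sum_jS(\theta,\phi_j)$, and the divergence equals $\sum_{i,j}S(\phi_i,\phi_j)$. Also $\frac N{2\pi}\int S(\theta,\theta')\,d\theta'=-\frac12f_v(\theta)$. By (5), it remains to bound $\int|\partial_{\theta'}S|\,d\theta'$ and $\iint|\partial_\theta\partial_{\theta'}S|$ by $O([v])$.

Put $t=\theta-\theta'$. For $|t|\le1/M$ write $S=\frac t2\cot\frac t2\int_0^1v'(\theta'+yt)\,dy$. This range contributes $O(\|v'''\|_1/M)$ to both integrals. For $|t|>1/M$ we have
$$|\partial_{\theta'}S|\ll\frac{|v'(\theta')|}{|t|}+\frac{\|v'\|_1}{t^2},\qquad|\partial_\theta\partial_{\theta'}S|\ll\frac{|v'(\theta)|+|v'(\theta')|}{t^2}+\frac{|v(\theta)-v(\theta')|}{|t|^3}.$$
At fixed $t$, the last expression has integral $O(\|v'\|_1/t^2)$ in $\theta'$. So this range contributes $O(M\|v'\|_1)$. ∎

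The next lemma is our substitute for independence, and its part (c) is the main new ingredient. Given a point $x$ and real coefficients with $\sum_{k\le k_*}|a_k|=O(1)$, put
$$\chi=\sum_ka_k\kappa_k(\cdot-x),\qquad f=G*\chi,\qquad Y=\sum_ka_kV_k(x),\qquad\sigma^2=\int\chi f.$$
We often omit the translation by $x$ when specifying $\chi$.

**Lemma 2.** *There is a map $\Psi$ on $\mathcal D$ of the form $\Psi\phi=(T\phi_j)_j$, where $T$ is a diffeomorphism of the circle that may depend on $\phi$, with the following properties. All estimates are uniform.*

*(a) $T\theta=\theta+O(1/N)$ and $T'=1+o(1)$. For all $\theta$ and $k$,*
$$V^{\Psi\phi}(T\theta)=V^\phi(\theta)+f(\theta)+O(1/n),\qquad V_k^{\Psi\phi}(x)=V_k^\phi(x)+(\kappa_k*f)(x)+O(1/n).$$

*(b) For every $H\ge0$, $\ \mathbb E\bigl[H(\Psi\phi)\,e^{-Y-\sigma^2/2};\mathcal D\bigr]\le(1+o(1))\,\mathbb EH$.*

*(c) Let $Q\ge n$ and $L=Q^{7/m}$. Suppose that $\sum a_k=0$, and that $a_k=0$ unless $\underline k\le k\le n-9\log Q$. Let $\theta_1,\dots,\theta_r$, with $r\le Q$, satisfy*
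$$\Lambda:=\sum_{i\le r}\frac1{|\sin(\theta_i-x)|}\le\frac{e^{\underline k}}L.$$
*Then $\Psi$ can be chosen so that, in addition, it leaves $p(\theta_1),\dots,p(\theta_r)$ unchanged.*

*Proof.* Take $x=0$. Let $v$ be the odd function with $v'=-\frac{2\pi}N(\chi-\bar\chi)$, where $\bar\chi$ is the mean of $\chi$. Then $f_v=f$, $\|v\|_\infty+\|v'\|_1\ll1/N$, and $[v]+\|v'\|_\infty\ll n^{-20}$.

Let $T$ be the flow of $v$ at time one. Points move by $O(1/N)$, so $D<2n^2$ throughout. By (5) and (7),
$$\dot V_k(0)=\sum_j(G_k'v)(\phi_j)=\frac N{2\pi}\int G_k'v+O(DM/N)=(\kappa_k*f)(0)+O(1/n).$$
Together with Lemma 1 this proves (a). It also gives $\dot Y=\sigma^2+O(1/n)$, while the divergence is $-Y+O(1/n)$. By Liouville's formula, the Jacobian of $\Psi$ with respect to $\varrho\,d\phi$ is $\exp(-Y-\sigma^2/2+O(1/n))$. As $\Psi$ is injective, (b) follows.

For (c) we correct the vector field, and show that all these rates change by $O(1/n)$. We may assume $r\ge1$ and $\chi\neq0$, so that $1\le\Lambda\le\min(M,NQ^{-9})$. Put
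$$P(t)=\prod_{i\le r}(1-\cos\theta_i\cos t),\qquad\omega(t)=\frac1{P(t)}\prod_{i\le r}(\cos t-\cos\theta_i).$$
Then $|\omega|\le1$ for real $t$. For complex $|t|\le c_0/\Lambda$, with $c_0$ a small constant, the $i$th factor of $\omega$ is $1+O(|t|^2/\sin^2\theta_i)$. Thus $|\omega-1|\le\frac12$ on this disc.

For $j=1,2$, let $\mathcal K_j$ consist of the real trigonometric polynomials of degree at most $jr$, divided by $P^j$. The space $\mathcal K_1$ contains $\omega$ and each $\omega(t)\cot\frac{t-\theta_i}2$. The space $\mathcal K_2$ contains $\mathcal K_1$ and all products of two elements of $\mathcal K_1$. Partial fractions in $z=e^{it}$ show that $\mathcal K_2$ is closed under $q\mapsto\tilde q$. We claim that every $q\in\mathcal K_2$ satisfies
$$\sup_{|\operatorname{Im}t|\le c_0/\Lambda}|q(t)|\ll\Lambda^{1/2}\|q\|_2,\qquad\|q^{(j)}\|_\infty+\frac{\|q^{(j+1)}\|_1}Q\ll\Lambda^{j+1/2}\|q\|_2\quad(j=0,1,2).\tag{9}$$

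To see this, write $\cos\theta_i=2z_i/(1+z_i^2)$ with $-1<z_i<1$, so that $1-|z_i|\ge\frac12|\sin\theta_i|$. Put $B_i=(z-z_i)/(1-z_iz)$. Then $q\prod B_i^2$ is a polynomial in $z$ of degree at most $4r$, divided by $\prod(1-z_iz)^4$. Such functions have the Malmquist–Takenaka orthonormal basis for the list consisting of each $z_i$ four times, followed by $0$. Up to a constant, its elements are $(1-z_i^2)^{1/2}/(1-z_iz)$ times the product of the preceding Blaschke factors.

In the strip, $|B_i|=1+O(c_0/(\Lambda|\sin\theta_i|))$, so all these products have modulus comparable to one. The squared moduli of the basis elements therefore sum to $O(\Lambda)$, and Cauchy–Schwarz gives the first bound in (9). Cauchy's estimates bound the derivatives. Finally, $q^{(j)}$ is rational of degree $O(Q)$ in $z$, so it has $O(Q)$ intervals of monotonicity. This proves (9).

For $\psi\in\mathcal K_1$ we have $\|\psi^2\|_2\ll\Lambda^{1/2}\|\psi\|_2^2$. When $D<2n^2$, (5) and (9) thus give
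$$\sum_j\psi(\phi_j)^2=(1+o(1))\frac N{2\pi}\|\psi\|_2^2,\qquad\sum_j|\psi\psi'|(\phi_j)\ll NQ\Lambda\|\psi\|_2^2.\tag{10}$$

Since $\sum a_k=0$, the function $v$ is supported in $|t|\le e^{-\underline k}$ and is orthogonal to polynomials of degree less than $m$. Put $u=v/\omega$, extended by zero. Let $c=c_\phi\in\mathcal K_1$ be the least-squares fit to $u$ at the eigenangles, defined by
$$\sum_j(u-c)(\phi_j)\,\psi(\phi_j)=0\qquad(\psi\in\mathcal K_1).\tag{11}$$
By (10), it is unique and smooth in $\phi$ on $\{D<2n^2\}$. Put $q=\omega c\in\mathcal K_2$, and replace the velocity field by $v-q=\omega(u-c)$. Since
$$\partial_j\log p(\theta)=\tfrac i2+\tfrac12\cot\tfrac{\phi_j-\theta}2,$$
equation (11) shows that the new flow conserves every $p(\theta_i)$.

We next show that $q$ is small. Put $\varepsilon=Q^{-7}$, and let $\psi\in\mathcal K_1$ have $\|\psi\|_2=1$. The function $\psi/\omega$ is analytic and $O(\Lambda^{1/2})$ on $|t|\le c_0/\Lambda$. Subtracting its Taylor polynomial in $\int v\psi/\omega$, and using (5), we obtain
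$$\sum_j(u\psi)(\phi_j)\ll e^{-\underline k}\Lambda^{1/2}(\Lambda e^{-\underline k})^m+D\Lambda^{1/2}/N\ll\varepsilon\Lambda^{-1/2}.$$
Taking $\psi=c$ in (10) and (11) now gives $\|q\|_2\le\|c\|_2\ll\varepsilon/(N\Lambda^{1/2})$. By (9),
$$\|c\|_\infty+\|q\|_\infty\ll\frac\varepsilon N,\qquad\|c'\|_\infty+\|q'\|_\infty\ll\frac{\varepsilon\Lambda}N,\qquad\|f_q\|_\infty\ll\varepsilon,\qquad\|f_q'\|_1+[q]\ll Q\varepsilon.$$
In particular, points still move by $O(1/N)$. By Lemma 1 and (5), the contribution of $q$ to the rate of change of $V$ is $O(n^4Q\varepsilon)=O(1/n)$. The same bound holds for its contribution to the divergence when $c$ is held fixed. Its contribution to $\dot V_k(0)$ is at most $\|q\|_\infty\sum_j|G_k'(\phi_j)|\ll n\varepsilon$.

The dependence of $c$ on $\phi$ adds $-\sum_j\omega(\phi_j)(\partial_jc)(\phi_j)$ to the divergence. Let $\psi_1,\dots,\psi_{2r+1}$ be a basis of $\mathcal K_1$ that is orthonormal for summation over the current eigenangles. Differentiating (11) gives $\partial_jc=\sum_i((u-c)\psi_i)'(\phi_j)\,\psi_i$. By (10), the added term is
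$$\ll Q\bigl(\|(u-c)'\|_\infty+Q\Lambda\|u-c\|_\infty\bigr)\ll Q\bigl(Q^{-9}+Q\Lambda/N\bigr)\ll\varepsilon.$$
So (a) and (b) hold for the corrected flow. ∎

We turn to the shape of the landscape around a low point. Extend $k\mapsto R_k$ to real $k$ by linear interpolation.

**Proposition.** *Let $1<\beta\le\infty$. Choose $U$ from the CUE and then $\theta$ from $\mu$. Then $\bigl(R_{tk_*}(\theta)/\sqrt{2n}\bigr)_{0\le t\le1}$ converges in law, in the uniform norm, to $\mathbf e$.*

We first establish rough bounds, and then use Lemma 2 to replace the middle of the path by a Brownian bridge. Let $\mathbb P_\rho$ be the law obtained by also choosing $x$ uniformly in $I(\theta,\rho)$, so that
$$\mathbb E_\rho H=\frac1{2\rho}\int\mathbb E\bigl[H(\phi,x)\,\mu(I(x,\rho))\bigr]dx.$$
Apply Lemma 2 to $-\chi$, first with $H=1$, and then with $H$ the integral of $|p|^{2b}$ over an arc $I(x,2\rho+O(1/N))$. By (a), (4) and (6),
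$$\mathbb E[e^Y;\mathcal D]\ll e^{\sigma^2/2},\qquad\mathbb E_\rho[e^Y;\mathcal E]\ll n^4N^{(b-1)^2}\exp\Bigl(\frac{\sigma^2}2-b\min_{I(x,2\rho)}f\Bigr),\tag{12}$$
for $\rho$ and $b$ as in (6).

The first bound gives $\mathbb E[e^{-R_k(x)};\mathcal D]\ll e^{-k}$. Let $\Gamma_k$ be a grid of $\lceil n^3e^k\rceil$ equally spaced points. For every real $K$ we get
$$\mathbb E\bigl[\#\{(k,x):x\in\Gamma_k,\ R_k(x)\le K\};\mathcal D\bigr]\ll n^4e^K.\tag{13}$$
With (8), this shows that w.h.p. $R_k\ge-\lambda^2$ everywhere, for all $k$.

The second bound, with $\chi=(b-1)\kappa_k$, gives $\mathbb E_{1/N}[e^{(b-1)R_k(x)};\mathcal E]\ll n^4e^{(b-1)^2(n-k)}$. Take $b=1+n^{-0.45}$. By (8), w.h.p.
$$R_k(\theta)\le\tfrac12n^{0.46}\qquad(n-3n^{0.9}\le k\le k_*).\tag{14}$$

We use the scales
$$w=\lfloor n^{0.9}\rfloor,\qquad\ell=\lfloor n^{0.8}\rfloor,\qquad\eta=n^{0.41},\qquad k_i=w+i\ell,$$
$$k^\dagger=\lfloor n-n^{0.6}\rfloor,\qquad\delta=e^{-k^\dagger},\qquad\delta'=(1+2/\lambda)\delta.$$
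Let $d\sim n^{0.2}$ be the largest index with $k_d\le n-2w$. Since $\mathbb P_\delta\le(1+2/\lambda)\mathbb P_{\delta'}$, these two laws differ by $o(1)$ in total variation. Under $\mathbb P_\delta$, (8) gives $R_k(x)=R_k(\theta)+o(1)$ on $\mathcal D$ for $k\le n-w$. Below, $R_k$ without an argument means $R_k(x)$.

**Lemma 3.** *Under $\mathbb P_\delta$, w.h.p. the pair $(\phi,x)$ is regular, meaning that $\phi\in\mathcal E$ and the following hold.*

1. *$|R_0|\le\lambda^2$, and $|R_{k'}-R_k|\le\lambda^2(k'-k)^{1/2}$ for integers $k<k'\le n-w$.*
2. *$R_k\ge-\lambda^2$ for all $k$, and $R_{k_0},R_{k_d}\le n^{0.46}$.*
3. *$|V_{k^\dagger+\lambda}(x)-V_{k^\dagger-\lambda}(x)|\le\lambda^2$.*
4. *$\int_{A_k}|p|^2\le Ne^{\lambda^2-R_k}$ for integers $k_0\le k\le k_d$, where $A_k=\{\theta':e^{-k-2}\le|\theta'-x|\le e^{-k+2}\}$.*

*Proof.* Use (12) with $\rho=\delta$ and $b=1$. For $\chi=a(\kappa_{k'}-\kappa_k)$ with $a=\pm(k'-k)^{-1/2}$, we have $\sigma^2=O(1)$, and $f=2a(k'-k)+O(1)$ on $I(x,2\delta)$. Hence $\mathbb E_\delta[e^{a(R_{k'}-R_k)};\mathcal E]\ll n^4$. The choices $\chi=\pm\kappa_0$ and $\chi=\pm(\kappa_{k^\dagger+\lambda}-\kappa_{k^\dagger-\lambda})$ give $\mathbb E_\delta[e^Y;\mathcal E]\le n^{O(1)}$. Since $e^{-\lambda^2}$ is smaller than every power of $n$, Markov's inequality proves items 1 and 3. Item 2 follows from item 1, (13) and (14).

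For item 4, apply Lemma 2 to $-\kappa_k$. Take for $H$ the product of the integrals of $|p|^2$ over $O(1/N)$-neighbourhoods of $I(x,2\delta)$ and of $A_k$. On both sets $G_k(\cdot-x)=2k+O(1)$, and $\mathbb EH\ll\delta N^2e^k$ by (4). Therefore
$$\mathbb E\Bigl[e^{V_k(x)}\int_{I(x,2\delta)}|p|^2\int_{A_k}|p|^2;\ \mathcal D\Bigr]\ll\delta N^2e^{-2k}.$$
By (6), $\mathbb E_\delta[N^{-1}e^{R_k}\int_{A_k}|p|^2;\mathcal E]\ll n^2$, and Markov's inequality applies again. ∎

A *profile* is a function $g(t)=2\sum_ka_k\min(k,t)$, with integer knots $0\le k\le n-w$, such that $\sum a_k=0$ and $\sum|a_k|\le n^{-0.15}$. Thus $g$ is piecewise linear, zero to the left of its knots, and equal to a constant $g(\infty)$ to their right. Its slope jumps by $-2a_k$ at $k$. Let $\Psi_g$ be a map given by Lemma 2 for
$$\chi=\sum_ka_k\kappa_k-n^{-0.1}(\kappa_{k^\dagger+\lambda}-\kappa_{k^\dagger-\lambda}).$$
The last term serves to break ties between maxima in favour of the one near $x$.

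Put $h=G_{k^\dagger+\lambda}-G_{k^\dagger-\lambda}=O(\lambda)$. By (7), $\Psi_g$ changes $R_k$ by $g(k)+o(1)$ for $k\le n-w$. It changes the energy of the point that starts at $x+t$ by
$$g\bigl(\log\tfrac1{|t|}\bigr)-n^{-0.1}h(t)+O(n^{-0.15}).\tag{15}$$
For regular pairs, (7) and summation by parts give $e^{-Y-\sigma^2/2}=(1+o(1))J_g$, where
$$J_g=\exp\Bigl(g(\infty)-\frac12\int g'\,dR-\frac14\int g'^2\Bigr).\tag{16}$$

Call $g$ *allowed* for $(\phi,x)$ if the pair is regular and one of the following holds:

- (A) $g\ge g(\infty)$ everywhere;
- (B) $g$ vanishes outside $[k_0,k_d]$, and $R_k+g(k)\ge\eta$ on this interval.

**Lemma 4.** *If $g$ is allowed, then $\mu^{\Psi_g\phi}(I(x,\delta'))\ge(1-o(1))\,\mu^\phi(I(x,\delta))$.*

*Proof.* Let $p_1$ be the new polynomial. In case (B), let $W$ be the image under $T$ of the zone $e^{-k_d}\le|\theta'-x|\le e^{-k_0}$. In case (A), let $W$ be empty. By (15) and item 4 of Lemma 3, the integral of $|p_1|^2$ over the $1/N$-neighbourhood of $W$ is $O(nNe^{\lambda^2-\eta})$, which is $o(\|p\|_\infty^2/N)$. By Bernstein's inequality, $W$ can contain a maximizer of $|p_1|$ only if $\|p_1\|_\infty=o(\|p\|_\infty)$.

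Let $\beta<\infty$. In case (B), this and (15) give $\|p_1\|_\infty\le2\|p\|_\infty$. So $W$ contributes $o(\|p\|_\infty^{2\beta})=o(\mathcal Z)$ to the new partition function. Outside $W$, in both cases, (15) multiplies the Boltzmann weight by at most $e^{-\beta g(\infty)+o(1)}$, and this factor is attained on $I(x,\delta)$. The claim follows.

Let $\beta=\infty$. We may assume that the old maximizer lies in $I(x,\delta)$, and then $W$ contains no new maximizer. By (7), $h(t)=-2\log|t|+\text{const}+O(e^{-\lambda/2})$ for $e^{-\lambda/2}\le|t|/\delta\le e^{\lambda/2}$, and $h(\delta)=2\lambda+O(1)$. For smaller $|t|$ we have $h\ge3\lambda-O(1)$, and for larger $|t|$ we have $h\le\lambda+O(1)$. Thus $h(t)\ge h(t')+1/\lambda$ whenever $|t|\le\delta$ and $|t'|\ge(1+1/\lambda)\delta$. The gain $n^{-0.1}/\lambda$ exceeds the error in (15), so every new maximizer lies in $I(x,\delta')$. ∎

Combining Lemma 4 with Lemma 2(b), and integrating over $x$, we obtain for every $H\ge0$
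$$\mathbb E_\delta\bigl[H(\Psi_g\phi,x)\,J_g;\ g\text{ allowed}\bigr]\le(1+o(1))\,\mathbb E_{\delta'}H.\tag{17}$$

*Proof of the Proposition.* We first show that $R_{k_0},R_{k_d}\ge n^{0.43}$ w.h.p. Let $k$ be $k_0$ or $k_d$. For $1\le j\le\lambda$, take the tent profile centred at $k$ with half-width $w$ and height $2jn^{0.43}$. It satisfies (A), and $J_g=1+o(1)$ by item 1 of Lemma 3. The regular pairs with $R_k\le n^{0.43}$ are mapped into the event
$$2jn^{0.43}-\lambda^2-1\le R_k\le(2j+1)n^{0.43}+1.$$
These $\lambda$ events are disjoint, so (17) gives $\mathbb P_\delta(R_k\le n^{0.43})\to0$.

Put $\mathbf R=(R_{k_0},\dots,R_{k_d})$. For $\mathbf y\in\mathbb R^{d+1}$, consider the Brownian bridge from $y_0$ to $y_d$ on $[k_0,k_d]$, with variance $2$ per unit time. Let $\gamma(\mathbf y)$ be the density of its values at $k_1,\dots,k_{d-1}$. Let $\gamma^+(\mathbf y)$ be this density conditioned on all those values being at least $-\eta$. Let $\mathcal S$ be the set where all $y_i\ge3\eta$ and all $|y_{i+1}-y_i|\le\eta$.

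Suppose that $n^{0.43}\ll y_0,y_d\ll n^{0.46}$. The bridge stays above a level $a=O(\eta)$ with probability
$$1-\exp\Bigl(-\frac{(y_0-a)(y_d-a)}{k_d-k_0}\Bigr)\sim\frac{y_0y_d}n.$$
It oscillates by more than $\eta$ on some block $[k_i,k_{i+1}]$ with probability smaller than every power of $n$. So the event $\mathcal S$, the event defining $\gamma^+$, and positivity of the bridge differ from each other by probability $o(y_0y_d/n)$. This has two consequences.

First, $\gamma^+$ gives mass $1-o(1)$ to $\mathcal S$, and under $\gamma^+$ the polygon through $\mathbf y/\sqrt{2n}$, with time rescaled to $[0,1]$, converges to $\mathbf e$. Indeed, the positive bridge is a three-dimensional Bessel bridge whose rescaled endpoints tend to zero.

Second, if $(\phi,x)$ is regular and $R_{k_0},R_{k_d}\ge n^{0.43}$, then changing each coordinate of $\mathbf R$ by $o(1)$ multiplies $\gamma^+(\mathbf R)$ by $1+o(1)$. Here we also use $d\eta/\ell\to0$.

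Now let $\Phi\ge0$ be a bounded Lipschitz function of the rescaled polygon. For $\mathbf g\in\{0\}\times\mathbb R^{d-1}\times\{0\}$, let $g$ be its linear interpolation. If the pair is regular and $\mathbf R+\mathbf g\in\mathcal S$, then $\sum|a_k|\ll d\eta/\ell\ll n^{-0.19}$ and (B) holds. In this case (16) reads $J_g=\gamma^+(\mathbf R+\mathbf g)/\gamma^+(\mathbf R)$.

Apply (17) with $H=\Phi(\mathbf R)\gamma^+(\mathbf R-\mathbf g)$, and integrate over those $\mathbf g$ for which $g$ is a profile. The right side gives at most $(1+o(1))\mathbb E_{\delta'}\Phi(\mathbf R)$. On the left, the factors $\gamma^+(\mathbf R)$ cancel. We obtain
$$\mathbb E_{\delta'}\Phi(\mathbf R)\ge\mathbb E_\delta\int_{\mathbf R+\mathbf g\in\mathcal S}\Phi(\mathbf R+\mathbf g)\,\gamma^+(\mathbf R+\mathbf g)\,d\mathbf g-o(1)=\mathbb E\Phi(\mathbf e)-o(1).$$
The same inequality for $\sup\Phi-\Phi$ proves that the polygon converges in law. By Lemma 3, (14) and the bound $R_k\ge-\lambda^2$, the path $R_k(\theta)$ is w.h.p. within $o(\sqrt n)$ of the polygon on $[k_0,k_d]$, and is $o(\sqrt n)$ outside this interval. ∎

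We can now prove the lower bound. By fixing the most favourable value of its random seed, we may assume that the algorithm is deterministic. Let $Q=\lfloor e^{s\sqrt n}\rfloor$ and $L=Q^{7/m}$. Put $\Lambda_r(x)=\sum_{i\le r}|\sin(\theta_i-x)|^{-1}$, where the $\theta_i$ are now the angles chosen by the algorithm. Call $x$ *hidden* if $\Lambda_Q(x)\le2e^{k_d}/L$.

**Lemma 5.** *W.h.p., every $x$ that is not hidden satisfies $R_k(x)-R_{k_d}(x)\le\log(QL)+\lambda^2$ for all $k\le k_d$.*

*Proof.* Fix $x$ and an integer $k<k_d$, and let $E_x=\{\Lambda_Q(x)>e^k/L\}$. Partition $E_x$ according to the last $r\ge0$ with $\Lambda_r(x)\le e^k/L$, and according to $\theta_1,\dots,\theta_r$. There are countably many parts, because the angles are rational.

Each part $A$ is determined by the values of $p$ at its $r$ angles, since these values also determine $\theta_{r+1}$. So $A$ is preserved by the map of Lemma 2(c) for $\chi=\kappa_{k_d}-\kappa_k$. Taking $H=\mathbf 1_A$ and summing over the parts gives
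$$\mathbb E\bigl[e^{R_k(x)-R_{k_d}(x)};E_x\cap\mathcal D\bigr]\ll e^{k-k_d}\,\mathbb P(E_x).$$

The set of $x$ for which $E_x$ occurs always has measure $O(nQLe^{-k})$. Indeed, the points within $e^{-k}$ of some $\theta_i$ or $\theta_i+\pi$ have measure $O(Qe^{-k})$, and the integral of $\Lambda_Q$ over the remaining points is $O(nQ)$. Hence
$$\mathbb E\Bigl[\int\mathbf 1_{E_x}\,e^{R_k(x)-R_{k_d}(x)}dx;\ \mathcal D\Bigr]\ll nQLe^{-k_d}.$$

Suppose that the conclusion fails at $(x,k)$. The function $1/\Lambda_Q$ is 1-Lipschitz, so $E_{x'}$ occurs whenever $|x'-x|\le n^{-3}e^{-k_d}$. By (8), the integral is then $\gg n^{-3}e^{-k_d}QLe^{\lambda^2}$. Markov's inequality and a sum over $k$ bound the probability of failure on $\mathcal D$ by $O(n^5e^{-\lambda^2})$. ∎

*Proof of (ii).* Lemma 5, (14) and the Proposition give
$$\limsup\mathbb P_\delta(x\text{ is not hidden})\le\Theta\bigl((1+7/m)s\bigr).\tag{18}$$

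We next show that the valley around $x$ carries a substantial part of the Gibbs measure. Put $\mu_x=\mu(I(x,e^{-k_{d+2}}))$, and fix $\alpha\in(0,1)$. For $\beta=\infty$ we have $\mu_x=1$ under $\mathbb P_\delta$.

For finite $\beta$, define $\tau$ by $e^{-\beta\tau}=\alpha$. Take the profile that falls linearly from $0$ at $k_{d+2}$ to $-\tau$ at $k_{d+3}$. For regular pairs it has $J_g=e^{-\tau+o(1)}$. If $\mu_x\le\alpha$, then by (15) the map $\Psi_g$ multiplies $\mathcal Z$ by at most $2+o(1)$, and it multiplies the Boltzmann weight of $I(x,\delta)$ by $e^{\beta\tau+o(1)}$. Lemma 2(b) with $H=\mu(I(x,\delta'))$, integrated over $x$, gives
$$\limsup\mathbb P_\delta(\mu_x\le\alpha)\le2e^{-(\beta-1)\tau}=2\alpha^{1-1/\beta}.\tag{19}$$

Let $\mathcal A$ be the event that $(\phi,x)$ is regular, $x$ is hidden, $\mu_x>\alpha$ and $|\hat F-\mathcal F|\le\epsilon_N$. We claim that $\mathbb P_\delta(\mathcal A)\to0$.

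Fix $\tau\in(0,1)$, and let $g$ fall linearly from $0$ at $k_{d+1}$ to $-\tau$ at $k_{d+2}$. Fix $x$ and a list of $Q$ rational angles for which $x$ is hidden. Since $k^\dagger+\lambda\le n-9\log Q$, Lemma 2(c) applies with $\underline k=k_{d+1}$. So $\Psi_g$ can be chosen to preserve the values at all these angles. If the algorithm uses this list on $\phi$, it uses the same list on $\Psi_g\phi$ and returns the same $\hat F$.

On $\mathcal A$, however, (15) shows that $\mathcal F$ decreases by an amount between $\alpha\tau-o(1)$ and $\tau+o(1)$. For finite $\beta$ this uses $1+\alpha(e^{\beta\tau}-1)\ge e^{\alpha\beta\tau}$. Hence the image lies in the event
$$\mathcal B_\tau=\{\alpha\tau/2\le\hat F-\mathcal F\le2\tau\}.$$
Apply Lemma 2(b) with $H$ equal to $\mu(I(x,\delta'))$ times the indicator that $\mathcal B_\tau$ occurs and the algorithm uses the given list. Use Lemma 4, sum over the lists, and integrate over $x$. The result is
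$$e^{-\tau}\,\mathbb P_\delta(\mathcal A)\le(1+o(1))\,\mathbb P(\mathcal B_\tau).$$
The events $\mathcal B_\tau$ with $\tau=(\alpha/5)^j$, $j=1,2,\dots$, are disjoint. Summing over any fixed number of them proves the claim.

The law of $\phi$ under $\mathbb P_\delta$ is the CUE. By (18) and (19), the probability of success is therefore at most $\Theta((1+7/m)s)+2\alpha^{1-1/\beta}+o(1)$. Let $\alpha\to0$ and $m\to\infty$. ∎

The matching algorithm passes from coarse to fine scales. It discards a region as soon as the smoothed energy there exceeds a threshold $K$.

*Proof of (iii).* For $x\in\Gamma_k$, estimate $V_k(x)$ by the mean of $\lceil n^6\rceil$ independent samples $2\kappa(t)V(x-e^{-k}t)$, with $t$ uniform on $[-1,1]$. Taking $b=\pm n^{-1/2}$ in (4) gives $(\mathbb E|V(\theta)|^n)^{1/n}\ll n^{3/2}$ for each fixed $\theta$. By the Marcinkiewicz–Zygmund inequality, applied conditionally on $U$, the error has $L^n$ norm $O(1/n)$. There are $O(N)$ grid points in all. So w.h.p. every one of these estimates is within $1$ of the truth, whether or not the algorithm computes it.

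At level $0$, test all of $\Gamma_0$. At level $k$, test the points of $\Gamma_k$ within $e^{-k}$ of a survivor of level $k-1$. A tested point survives if its estimate of $R_k$ is at most $K+2$. The algorithm stops if it exhausts its $Q$ evaluations.

By (13), w.h.p. there are at most $n^5e^K$ survivors in total, and the search uses $O(n^{14}e^K)$ evaluations. Let $\Omega$ be the union of the grid cells centred at the survivors of level $k_*$. Its length is then $O(n^{22}e^K/N)$. By (8), it contains every $\theta$ with $\max_kR_k(\theta)\le K$.

For $\beta=\infty$, take $K=\log Q-25\log n$, evaluate $p$ on $\Omega$ with mesh $1/(n^2N)$, and output the smallest energy found. If $\Omega$ contains a maximizer, the error is at most $1/n$ by Bernstein's inequality. By the Proposition, this has probability at least $\Theta(s)-o(1)$ when $Q=\lfloor e^{s\sqrt n}\rfloor$, and $1-o(1)$ when $\log Q/\sqrt n\to\infty$.

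For finite $\beta$, take $K=\frac13\log Q$. The Proposition gives $\mu(\Omega)\to1$ in probability. Compute $\frac N{2\pi}\int_\Omega|p|^{2\beta}$ by a Riemann sum with mesh $n^{-23}e^{-K}/N$. This uses $O(n^{45}e^{2K})=o(Q)$ evaluations. Its error is $O(\|p\|_\infty^{2\beta}/n)=o(\mathcal Z)$.

In both cases, the finitely many angles that might be used are independent of $U$, so almost surely none is an eigenangle. Rounding them to a sufficiently fine rational grid therefore preserves all the estimates w.h.p. ∎

*Proof of (i).* Let $V^{[J]}$ be the part of the Fourier series of $V$ with frequencies at most $J$ in modulus. For $0<\beta<1$, Nikula, Saksman and Webb [16] proved that
$$\frac{\int e^{-\beta V}}{\mathbb Ee^{-\beta V(0)}}-\frac{\int e^{-\beta V^{[J]}}}{\mathbb Ee^{-\beta V^{[J]}(0)}}\longrightarrow0$$
in probability, as $N\to\infty$ and then $J\to\infty$. They deduced that the first ratio converges in law to the mass of a Gaussian multiplicative chaos, which is almost surely positive.

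Since $\mathbb EV(0)^2\ll n$, averaging over $Q$ independent uniform angles, rounded as above, estimates each Fourier coefficient of $V$ with mean square error $O(n/Q)=o(1)$. For fixed $J$ we thus obtain $V^{[J]}$ with a uniform error that tends to zero in probability. The two denominators are deterministic. Letting $J\to\infty$ slowly enough gives $\mathcal Z(\beta)$ up to a factor tending to one in probability. ∎

In summary, the freezing transition of [1] is also a transition in computational cost. Slightly more than $\log N$ evaluations suffice for $\beta<1$. For $\beta>1$ the cost can be reduced to $N^{o(1)}$, but an algorithm using $e^{o(\sqrt{\log N})}$ evaluations succeeds with probability tending to zero. We have not treated $\beta=1$. Nor do we claim a lower bound for the zeta function itself, where knowledge of the height $t$ gives access to the Euler product as well as to function values.
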